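\documentclass[11pt]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ss}{\mathsf{S}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Balian--Low Theorem for the Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of a signal can be recovered by one pass of the Kaczmarz algorithm through a Gabor frame. Suppose that the frame has a unit norm window and a lower frame bound $A>1$, and that some enumeration of it is almost effective with a bound below $(A-1)^2/(A+1)^2$. We prove that its set of time-frequency shifts, which need not be a lattice, has lower Beurling density at least $2$. The density is strictly greater than $2$ if the window has finite second moments in time and frequency. For lattices in the plane the threshold $2$ is exact. At that density the constant is also exact, provided that the pass may depend on the finite dimensional space of signals to be recovered. In this setting the least relative squared error of a tight frame with such a window is $1/9$ at density $2$, and it is $0$ at every larger density.
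\end{abstract}

\maketitle

\section{Introduction}

The method of Kaczmarz \cite{K}, published in 1937, solves a linear system by enforcing its equations one at a time. Kwapie\'n and Mycielski \cite{KM} studied it for a sequence $\{e_n\}_{n=0}^\infty$ of unit vectors in a Hilbert space $\HH$. The approximations to $x\in\HH$ are
$$
x_{-1}=0,\qquad x_n=x_{n-1}+\langle x-x_{n-1},e_n\rangle e_n ,
$$
and the sequence is {\it effective} if $x_n\to x$ for every $x$. Effective sequences were described through an auxiliary tight frame in \cite{KM} and \cite{S}, and through a triangular partial isometry in \cite{HS}. For recent work on their frame properties in the stationary case, see \cite{BHJ}. The influence of the order of the equations on finite systems is analyzed in \cite{OZ}.

Czaja and Tanis \cite{CT} brought the Bessel condition into this theory. They called a sequence {\it almost effective with bound} $B<1$ if
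$$
\forall\; x\in\HH,\qquad \lim_{n\to\infty}\|x-x_n\|^2\le B\|x\|^2 .
$$
They also proved that an effective Riesz basis is orthonormal, and concluded that good sequences for the algorithm should be sought among redundant frames.

Gabor analysis has its own reason for turning to redundant frames. A Gabor frame has density at least $1$ \cite{RS}, \cite{CDH}. By the Balian--Low theorem \cite{BHW}, a lattice Gabor frame of density $1$ on the line cannot have a window with finite second moments in both time and frequency. For windows in the Feichtinger algebra the density inequality is strict for arbitrary sets of shifts \cite{AFK}, \cite{GOR}; see \cite{CP} for recent results on lattices. On the line this obstruction disappears above density $1$, where every lattice carries a tight frame with a Schwartz window.

This suggests the following question, which we have not found in the literature: {\it how redundant must a well localized Gabor frame be, if one pass of the Kaczmarz algorithm is to recover every signal with a small error?} We show that there is a second critical density, equal to $2$, with a Balian--Low theorem of its own.

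Consider a Gabor frame for $L^2(\R^d)$ with a unit norm window and a lower frame bound $A>1$. If its lower density is less than $2$, then no enumeration is almost effective with a bound below
$$
\Big(\frac{A-1}{A+1}\Big)^2 .
$$
The same holds at density $2$ if the window has finite second moments (Theorem \ref{main}). For example, a well localized tight frame of density $2$ cannot guarantee a relative error below $1/3$, whatever the order of its elements.

The theorem holds for a wider class of procedures, in which the pass may be chosen anew for each finite dimensional space of signals. This class includes passes that begin before the signal does and move forward in time. For this class, and for lattices in the plane, we prove that the constant is attained at density $2$ for each $1<A\le2$. We also construct, at every density above $2$, a tight frame with a Schwartz window and error zero. A further family of frames, not required to be tight, shows that the threshold $2$ and the hypothesis $A>1$ are sharp for enumerations too.

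The reason for the number $2$ is that a small error forces the frame coefficients and the Kaczmarz coefficients to fill two independent subspaces of the same sequence space. Thus the frame and the auxiliary sequence of \cite{KM} behave like a superframe in the sense of Balan \cite{B}. The auxiliary sequence is not a Gabor system, however, and an arbitrary order destroys all periodicity. We therefore measure localization by commutators in Schatten classes, where triangular truncation does no harm. The density inequality then follows from a comparison of traces in the manner of Landau \cite{L}. Strictness comes from a localized form of the Chern number of the quantum Hall effect \cite{BES}. The principle that this number obstructs localized bases is known in that subject; see \cite{LS} for non-periodic orthonormal bases with moments of order greater than two.

Section \ref{s2} fixes the notation and proves the superframe inequality. Section \ref{s3} develops the commutator estimates, and Section \ref{s4} contains the main theorem. The frames that show its sharpness are constructed in Section \ref{s5}.

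\section{Preliminary Results}\label{s2}

Let $\HH=L^2(\R^d)$. For a unit vector $e$ we write $ee^*$ for the orthogonal projection onto its span. For $z=(z',z'')\in\R^{2d}$, let $\pi(z)x(t)=e^{2\pi i z''\cdot t}x(t-z')$. The {\it Gabor system} with window $\psi$ over a countable set $\Lambda\subset\R^{2d}$ is
$$
\G(\psi,\Lambda)=\{e_\lambda=\pi(\lambda)\psi:\lambda\in\Lambda\}.
$$
{\it Throughout, $\|\psi\|=1$.} The system is a {\it frame} with lower bound $A>0$ if its Bessel map $Lx=(\langle x,e_\lambda\rangle)_{\lambda\in\Lambda}$ is bounded into $\ell^2(\Lambda)$ and $L^*L\ge AI$. It is {\it tight} if $L^*L$ is a multiple of $I$. The {\it lower density} of $\Lambda$ is
$$
D^-(\Lambda)=\liminf_{r\to\infty}\ \inf_{z\in\R^{2d}}\frac{\#(\Lambda\cap\mathcal B_r(z))}{|\mathcal B_r(z)|},
$$
where $\mathcal B_r(z)$ is a Euclidean ball. For a frame, the number of points of $\Lambda$ in a unit ball is uniformly bounded \cite{CDH}. For a tight frame over a lattice of density $D$, we have $L^*L=DI$ \cite{G}.

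We say that $\psi$ is {\it well localized} if
$$
\int|t|^2|\psi(t)|^2\,dt+\int|\xi|^2|\hat\psi(\xi)|^2\,d\xi<\infty .
$$
Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$ and $\V x(z)=\langle x,\pi(z)\varphi\rangle$. Then $\V:\HH\to L^2(\R^{2d})$ is an isometry, and $\psi$ is well localized if and only if $\int|z|^2|\V\psi(z)|^2dz<\infty$ \cite[Chapters 3 and 11]{G}.

A {\it sweep} is a finite sequence $\sigma=(\lambda_0,\dots,\lambda_n)$ of distinct points of $\Lambda$. The algorithm run along $\sigma$ leaves the error $x-x_n=T_\sigma x$, where
$$
T_\sigma=(I-e_{\lambda_n}e_{\lambda_n}^*)\cdots(I-e_{\lambda_0}e_{\lambda_0}^*).
$$
We define the {\it error bound} $\beta(\psi,\Lambda)$ as the infimum of all $B\ge0$ for which there are sweeps $\sigma_1,\sigma_2,\dots$ with
\begin{equation}\label{beta}
\forall\; x\in\HH,\qquad \limsup_{j\to\infty}\|T_{\sigma_j}x\|^2\le B\|x\|^2 .
\end{equation}
This is almost effectiveness, except that the sweeps need not extend one another. In particular, {\it if some enumeration of $\G(\psi,\Lambda)$ is almost effective with bound $B$, then $\beta(\psi,\Lambda)\le B$.} The operators $T_\sigma$ are contractions. Hence, by compactness, $\beta(\psi,\Lambda)<t^2$ with $t>0$ implies that every finite dimensional subspace $E\subset\HH$ admits a sweep with $\|T_\sigma y\|\le t\|y\|$ for all $y\in E$.

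\begin{example}\label{ex}
If $\G(\psi,\Z^2)$ is an orthonormal basis of $L^2(\R)$, then $\G(\psi,\frac12\Z\times\Z)$ is a union of two orthonormal bases. It is a tight frame of density $2$, and sweeping through one of the bases gives $\beta=0$. By a theorem of Benedetto, Czaja, Gadzi\'nski, and Powell \cite{BCGP}, one can choose $\psi$ so that $|\psi|^2$ and $|\hat\psi|^2$ have finite moments of every order less than $2$.
\end{example}

We next recall the matrix form of the algorithm from \cite{KM}, \cite{HS}, \cite{CT}. Let $G=LL^*$ be the Gram matrix. Let $G_\sigma$ be its compression to $\ell^2(\sigma)$, and let $N_\sigma$ be the strictly lower triangular part of $G_\sigma$ in the order of $\sigma$. Put $C_\sigma=(I+N_\sigma)^{-1}$, extended by zero to $\ell^2(\Lambda)$. Since $(I+N_\sigma)+(I+N_\sigma)^*=I+G_\sigma\ge I$, we have $\|C_\sigma\|\le2$.

The coefficients $c_i=\langle x-x_{i-1},e_{\lambda_i}\rangle$ satisfy $c_i+\sum_{j<i}\langle e_{\lambda_j},e_{\lambda_i}\rangle c_j=\langle x,e_{\lambda_i}\rangle$. They are therefore the entries of $V_\sigma x$, where $V_\sigma=C_\sigma L$. Each step lowers the squared error by $|c_i|^2$, so
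\begin{equation}\label{basic}
L^*V_\sigma=I-T_\sigma,\qquad \|V_\sigma x\|^2=\|x\|^2-\|T_\sigma x\|^2 .
\end{equation}

\begin{proposition}\label{super}
Let $\G(\psi,\Lambda)$ be a frame with lower bound $A>1$, and let $0\le t<(A-1)/(A+1)$. There is $c_0=c_0(A,t)>0$ such that
$$
\|Lx+V_\sigma y\|^2\ge c_0^2(\|x\|^2+\|y\|^2)
$$
whenever $x,y\in\HH$ and $\|T_\sigma y\|\le t\|y\|$.
\end{proposition}

\begin{proof}
By (\ref{basic}), the left side is at least
$$
A\|x\|^2-2(1+t)\|x\|\|y\|+(1-t^2)\|y\|^2 .
$$
This quadratic form is positive definite, because $A(1-t)>1+t$.
\end{proof}

For operators, $\|\cdot\|_p$ denotes the Schatten norm. We will need the following classical result.

\begin{theorem}[Macaev; see {\cite[Chapter III]{GK}}]\label{mac}
For $1<p<\infty$ there is a constant $K_p$ such that the strictly lower triangular part of any finite square matrix $X$ has Schatten $p$-norm at most $K_p\|X\|_p$.
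\end{theorem}

\section{Local Operators}\label{s3}

In this section $\G(\psi,\Lambda)$ is a frame. Given a Schwartz function $F$ on $\R^{2d}$, a center $z_0$, and a scale $r\ge1$, we put
$$
f(z)=F\big((z-z_0)/r\big).
$$
We let $f$ act on $\ell^2(\Lambda)$ and on $L^2(\R^{2d})$ by multiplication, on $\HH$ by the localization operator $\Theta_f=\V^*f\V$, and diagonally on direct sums of these spaces. For an operator $X$ between two such spaces we write $[f,X]=fX-Xf$. Then
$$
[f,XY]=[f,X]Y+X[f,Y],\qquad [f,X^*]=-[\bar f,X]^* .
$$

A norm bounded family of operators will be called {\it local} if, for every $F$,
$$
\|[f,X]\|_2^2=o(r^{2d})\qquad(r\to\infty),
$$
uniformly in $z_0$ and in the member $X$ of the family. It is {\it strongly local} if, in addition and with the same uniformity,
$$
\|[f,X]\|_3^3=o(r^{2d-2}).
$$
Both properties are preserved by sums, products, adjoints, and the formation of block matrices. They also pass from $X$ to $X^{-1/2}$ when $cI\le X\le KI$ with fixed $c,K>0$. To see this, expand $X^{-1/2}$ in powers of $Y=I-X/K$ and use $\|[f,Y^n]\|_p\le n\|Y\|^{n-1}\|[f,Y]\|_p$.

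\begin{proposition}\label{locL}
The operator $\V$ is strongly local. The operator $L$ is local, and it is strongly local if $\psi$ is well localized.
\end{proposition}

\begin{proof}
Let $J=L\V^*$. Then $L=J\V$ and $[f,L]=[f,J]\V$, so it suffices to estimate $[f,J]$. The kernel of $J$ has modulus $k(z-\lambda)$, where $k=|\V\psi|\le1$.

Below, $K$ denotes constants independent of $r$ and $z_0$. The bound on the number of points of $\Lambda$ in unit balls gives $\sum_\lambda|f(\lambda+w)|^2\le Kr^{2d}$ and $\sum_\lambda|\nabla f(\lambda+w)|^2\le Kr^{2d-2}$ for all $w$. Hence
\begin{equation}\label{diff}
\sum_{\lambda\in\Lambda}|f(\lambda)-f(\lambda+w)|^2\le Kr^{2d}\min\{1,|w|^2/r^2\}.
\end{equation}
Multiplying by $k(w)^2$ and integrating, we obtain $\|[f,J]\|_2^2=o(r^{2d})$ by dominated convergence.

Now let $\psi$ be well localized, and fix $R>0$. Write $[f,J]=Z_1+Z_2$, where $Z_1$ is the part of the kernel with $|z-\lambda|\le R$. This part is bounded pointwise by $KR/r$, so Schur's test gives $\|Z_1\|\le K_R/r$. Consequently $\|Z_2\|\le2\|F\|_\infty\|J\|+K_R/r$. By (\ref{diff}),
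$$
\|Z_1\|_2^2\le Kr^{2d-2},\qquad \|Z_2\|_2^2\le Kr^{2d-2}\int_{|w|>R}|w|^2k(w)^2\,dw ,
$$
with $K$ independent of $R$. Since $\|Z\|_3^3\le\|Z\|\,\|Z\|_2^2$, it follows that
$$
\limsup_{r\to\infty}\ \sup_{z_0}\ r^{2-2d}\|[f,J]\|_3^3\le K\int_{|w|>R}|w|^2k(w)^2\,dw .
$$
The right side tends to zero as $R\to\infty$.

For $\V$ the proof is the same, with $\psi=\varphi$ and with Lebesgue measure in place of the counting measure on $\Lambda$.
\end{proof}

The next proposition is what allows us to treat all orders at once.

\begin{proposition}\label{locV}
The family $\{V_\sigma\}$, indexed by all sweeps, is local. It is strongly local if $\psi$ is well localized.
\end{proposition}

\begin{proof}
Since $f$ is diagonal on $\ell^2(\Lambda)$, the matrix $[f,N_\sigma]$ is the strictly lower triangular part of a compression of $[f,G]$. Moreover, $[f,C_\sigma]=-C_\sigma[f,N_\sigma]C_\sigma$. Theorem \ref{mac} therefore gives
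$$
\|[f,C_\sigma]\|_p\le4K_p\|[f,G]\|_p,\qquad p=2,3 .
$$
Now apply Proposition \ref{locL} to $G=LL^*$ and $V_\sigma=C_\sigma L$.
\end{proof}

We turn to the invariant that will detect the critical density. For three operators in the Schatten class of order $3$, put
$$
\omega(X_0,X_1,X_2)=\tr\big(X_0[X_1,X_2]\big).
$$
Identify $z=(z',z'')$ with $\zeta=z'-iz''\in\mathbb C^d$, and let $f_0,f_1,f_2$ be the functions obtained, with a common center and scale, from
$$
F_0=e^{-\pi|\zeta|^2},\qquad F_1=\sqrt\pi\,\zeta_1e^{-\pi|\zeta|^2},\qquad F_2=\overline{F_1}.
$$
All three are bounded by $1$. We abbreviate $\Theta_{f_j}$ to $\Theta_j$. These operators are Hilbert--Schmidt, because $\|f\V\|_2=\|f\|_{L^2}$.

\begin{proposition}\label{fock}
The number $\omega(\Theta_0,\Theta_1,\Theta_2)$ does not depend on $z_0$, and it equals $-(3^{-d-1}+o(1))\,r^{2d-2}$ as $r\to\infty$.
\end{proposition}

\begin{proof}
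A change of center conjugates the three operators by $\pi(z_0)$, so let $z_0=0$. As in \cite{D}, we compute in the basis of Hermite functions $h_n$, $n\in\mathbb N_0^d$. Up to a unimodular factor independent of $n$, we have $\V h_n=(\pi^{|n|}/n!)^{1/2}\zeta^ne^{-\pi|\zeta|^2/2}$ \cite[Section 3.4]{G}. With $s=r^{-2}$ and $q=(1+s)^{-1}$, integration in polar coordinates gives
$$
\Theta_0h_n=q^{|n|+d}h_n,\qquad \Theta_1h_n=\sqrt{s(n_1+1)}\,q^{|n|+d+1}h_{n+(1,0,\dots,0)} .
$$
Since $\Theta_2=\Theta_1^*$ and $1-q=sq$, we get
\begin{align*}
\omega(\Theta_0,\Theta_1,\Theta_2)&=\sum_n s(n_1+1)q^{2|n|+2d+2}\big(q^{|n|+d+1}-q^{|n|+d}\big)\\
&=-s^2q^{3d+3}(1-q^3)^{-d-1}.
\end{align*}
Finally, $1-q^3\sim3s$ as $s\to0$.
\end{proof}

Let $\mathcal K=\ell^2(\Lambda)\oplus L^2(\R^{2d})$. If $W:\HH\oplus\HH\to\mathcal K$ is an isometry, $\Pi=WW^*$, and $X_j=W^*f_jW$, then the commutativity of the multipliers on $\mathcal K$ gives
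\begin{equation}\label{comm}
[X_i,X_j]=W^*f_j(I-\Pi)f_iW-W^*f_i(I-\Pi)f_jW .
\end{equation}

\begin{proposition}\label{invar}
For a strongly local family of isometries $W:\HH\oplus\HH\to\mathcal K$,
$$
\omega(X_0,X_1,X_2)=2\,\omega(\Theta_0,\Theta_1,\Theta_2)+o(r^{2d-2}),
$$
uniformly in $z_0$ and $W$.
\end{proposition}

\begin{proof}
Let $Y_j=\Theta_j\oplus\Theta_j$. Let $\delta$ be the largest of the norms $\|[f_j,W]\|_3$ and $\|[f_j,\V\oplus\V]\|_3$ for $j=0,1,2$, so that $\delta^3=o(r^{2d-2})$. The differences $E_j=X_j-Y_j=W^*[f_j,W]$ satisfy $\|E_j\|_3\le\delta$.

We have $(I-\Pi)f_jW=(I-\Pi)[f_j,W]$, and the set $\{f_0,f_1,f_2\}$ is closed under conjugation. Thus (\ref{comm}) and H\"older's inequality give $\|[X_i,X_j]\|_{3/2}\le2\delta^2$. The same argument for the isometry $\V\oplus\V$ gives $\|[Y_i,Y_j]\|_{3/2}\le2\delta^2$.

For $0\le\tau\le1$ put $Z_j=Y_j+\tau E_j$. Then
$$
[Z_i,Z_j]=(1-\tau)[Y_i,Y_j]+\tau[X_i,X_j]-\tau(1-\tau)[E_i,E_j],
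$$
so $\|[Z_i,Z_j]\|_{3/2}\le3\delta^2$. By cyclicity of the trace,
$$
\frac{d}{d\tau}\omega(Z_0,Z_1,Z_2)=\tr\big(E_0[Z_1,Z_2]+E_1[Z_2,Z_0]+E_2[Z_0,Z_1]\big),
$$
and this has modulus at most $9\delta^3$. Integrating in $\tau$ completes the proof.
\end{proof}

\section{Gabor Frames}\label{s4}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\G(\psi,\Lambda)$ be a frame for $L^2(\R^d)$ with $\|\psi\|=1$ and lower frame bound $A>1$. Suppose that
$$
\beta(\psi,\Lambda)<\Big(\frac{A-1}{A+1}\Big)^2 .
$$
Then $D^-(\Lambda)\ge2$. If $\psi$ is well localized, then $D^-(\Lambda)>2$.
\end{theorem}

\begin{proof}
{\it Step 1: two copies of $\HH$.} Fix $t$ with $\sqrt{\beta(\psi,\Lambda)}<t<(A-1)/(A+1)$. For $m\in\mathbb N$, let $\chi_m$ be the indicator function of $\{|z|>m\}$. The positive contraction $\V^*(1-\chi_m)\V$ has finite trace, so its eigenvectors with eigenvalues greater than $1/2$ span a finite dimensional space $E_m$. Choose a sweep $\sigma_m$ with $\|T_{\sigma_m}y\|\le t\|y\|$ on $E_m$, and define $\Phi_m:\HH\oplus\HH\to\mathcal K$ by
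$$
\Phi_m(x,y)=\big(Lx+V_{\sigma_m}y,\ \chi_m\V y\big).
$$
Write $y=y'+y''$ with $y'\in E_m$ and $y''\perp E_m$. The choice of $E_m$ gives $\|y''\|\le\sqrt2\,\|\chi_m\V y\|$. Proposition \ref{super} and $\|V_{\sigma_m}\|\le1$ give
$$
c_0\|(x,y')\|\le\|Lx+V_{\sigma_m}y\|+\|y''\| .
$$
Hence the operators $\Phi_m$ are bounded above and below uniformly in $m$, and
$$
W_m=\Phi_m(\Phi_m^*\Phi_m)^{-1/2}
$$
are isometries. Since $[f,\chi_m]=0$, Propositions \ref{locL} and \ref{locV} show that $\{W_m\}$ is local, and strongly local if $\psi$ is well localized.

Let $W_m''$ be the component of $W_m$ with values in $L^2(\R^{2d})$. For each fixed $f$,
\begin{equation}\label{tail}
\|fW_m''\|_2^2\le K\int_{|z|>m}|f(z)|^2dz\longrightarrow0\qquad(m\to\infty).
\end{equation}
Let $\Pi_m=W_mW_m^*$, regard the unit sequences $\delta_\lambda$ as vectors in $\mathcal K$, and put
$$
\nu_m(\lambda)=\|(I-\Pi_m)\delta_\lambda\|^2=1-\|W_m^*\delta_\lambda\|^2 .
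$$
Passing to a subsequence, we may assume that $\nu_m(\lambda)\to\nu(\lambda)\in[0,1]$ for every $\lambda$. We will show that the weight $1-\nu$ has lower density at least $2$, and that $\nu$ has positive lower density when $\psi$ is well localized.

{\it Step 2: the weight $1-\nu$.} Locality of $\V$ gives
$$
\|\Theta_f\|_2=\|\V\Theta_f\|_2=\|f\V\|_2+o(r^d)=r^d\|F\|_{L^2}+o(r^d).
$$
Locality of $\{W_m\}$ gives $\|fW_m\|_2=\sqrt2\,\|\Theta_f\|_2+o(r^d)$, uniformly in $m$ and $z_0$. On the other hand,
$$
\|fW_m\|_2^2=\sum_\lambda|f(\lambda)|^2(1-\nu_m(\lambda))+\|fW_m''\|_2^2 .
$$
Let $m\to\infty$ with $f$ fixed. By (\ref{tail}) and dominated convergence,
$$
\sum_\lambda|f(\lambda)|^2(1-\nu(\lambda))=2r^{2d}\|F\|_{L^2}^2+o(r^{2d}),
$$
uniformly in $z_0$. We may take $0\le F\le1$ supported in the unit ball, with $\|F\|_{L^2}^2$ as close to the volume of that ball as we wish. Therefore
\begin{equation}\label{two}
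\liminf_{r\to\infty}\ \inf_{z_0}\ \frac1{|\mathcal B_r(z_0)|}\sum_{\lambda\in\Lambda\cap\mathcal B_r(z_0)}(1-\nu(\lambda))\ge2 .
\end{equation}
This proves that $D^-(\Lambda)\ge2$.

{\it Step 3: the weight $\nu$.} Suppose that $\psi$ is well localized, and let $X_j=W_m^*f_jW_m$. Since $\|X_0\|\le1$ and $f_2=\bar f_1$, formula (\ref{comm}) gives
$$
|\omega(X_0,X_1,X_2)|\le\|[X_1,X_2]\|_1\le\sum_{j=1}^2\|(I-\Pi_m)f_jW_m\|_2^2 .
$$
Splitting $W_m$ into its two components, we have for $j=1,2$
$$
\|(I-\Pi_m)f_jW_m\|_2\le\Big(\sum_\lambda|f_1(\lambda)|^2\nu_m(\lambda)\Big)^{1/2}+\|f_jW_m''\|_2 .
$$
We combine these bounds with Propositions \ref{fock} and \ref{invar}, and again let $m\to\infty$. The result is
$$
\sum_\lambda|f_1(\lambda)|^2\nu(\lambda)\ge(3^{-d-1}-o(1))\,r^{2d-2},
$$
uniformly in $z_0$.

Fix $r$ so large that the left side is at least some $2c>0$ for all $z_0$. Then choose $R$ so that $\sum_{|\lambda-z_0|\ge R}|f_1(\lambda)|^2\le c$ for all $z_0$. Since $|f_1|\le1$, the sum of $\nu$ over any ball of radius $R$ is at least $c$. A large ball contains a number of disjoint balls of radius $R$ that is proportional to its volume, so $\nu$ has positive lower density. Adding this to (\ref{two}), we obtain $D^-(\Lambda)>2$.
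\end{proof}

In the language of \cite{CT}, the theorem has the following consequence. Recall that the auxiliary sequence of an enumeration $\{e_n\}$ is $g_n=e_n-\sum_{i<n}\langle e_n,e_i\rangle g_i$, and that $\sum_n|\langle x,g_n\rangle|^2=\|x\|^2-\lim_n\|x-x_n\|^2$ \cite{KM}.

\begin{corollary}
Let $\G(\psi,\Lambda)$ be a frame with a well localized unit norm window, lower bound $A>1$, and $D^-(\Lambda)\le2$. Then no enumeration of it is effective. For every enumeration, each lower frame bound of $\{g_n\}$ is at most $4A/(A+1)^2$.
\end{corollary}

Example \ref{ex} shows that, for $d=1$, the second moments cannot be replaced by moments of any lower order in the strict inequality of Theorem \ref{main}.

\section{Constructions}\label{s5}

From now on $d=1$, and $\Lambda$ is a lattice of density $D$. Such a lattice is the image of $\alpha\Z\times\Z$, where $\alpha=1/D$, under a matrix in $SL_2(\R)$. The corresponding metaplectic operator is unitary, preserves the Schwartz class, and matches the Gabor systems up to unimodular factors \cite[Section 9.4]{G}. These factors do not affect the algorithm. We may therefore assume that $\Lambda=\alpha\Z\times\Z$.

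We identify $L^2(\R)$ with $L^2([0,1);\ell^2(\Z))$ by assigning to $x$ the fibers $(x(k-s))_{k\in\Z}$. Let $\Ss$ be the shift on $\ell^2(\Z)$, so that $\Ss\delta_k=\delta_{k+1}$. A window corresponds to a curve
$$
v(s)=(\psi(k-s))_{k\in\Z},\qquad v(s+1)=\Ss v(s),\qquad \psi(t)=v(-t)_0 .
$$
All our curves will consist of unit vectors. The element $\pi(n\alpha,m)\psi$ has fibers $e^{-2\pi ims}v(s+n\alpha)$. Hence the $n$th {\it column} $\{\pi(n\alpha,m)\psi:m\in\Z\}$ is orthonormal. The projection $P_n$ onto its closed span acts on the fiber $s$ as $v(s+n\alpha)v(s+n\alpha)^*$, and $L^*L=\sum_nP_n$.

The {\it chronological pass} is the sequence of operators
$$
T^{(j)}=(I-P_j)\cdots(I-P_{-j+1})(I-P_{-j}).
$$
Suppose that $\limsup_j\|T^{(j)}x\|\le t\|x\|$ holds in each fiber, for each finitely supported $x\in\ell^2(\Z)$. By density and dominated convergence, it then holds for all $x\in L^2(\R)$. Each $T^{(j)}$ is a strong limit of operators $T_\sigma$, obtained by truncating the columns. A diagonal choice of sweeps thus gives (\ref{beta}) with $B=t^2$, that is, $\beta(\psi,\Lambda)\le t^2$.

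Our first construction shows that the constant in Theorem \ref{main} is sharp for every $1<A\le2$. In the tight case it passes through the $2\times2$ blocks used in spectral tetris \cite{CFMWZ}.

\begin{theorem}\label{sharp}
Let $\Lambda\subset\R^2$ be a lattice of density $2$, and let $1<A\le2$. There is a Schwartz function $\psi$ of norm one such that $\G(\psi,\Lambda)$ is a frame with optimal lower bound $A$ and
$$
\beta(\psi,\Lambda)=\Big(\frac{A-1}{A+1}\Big)^2 .
$$
For $A=2$ the frame is tight.
\end{theorem}

\begin{proof}
Let $\kappa=(A-1)/(3-A)$. Consider the following path of angles $(t_1,t_2)$ in $[0,\pi/2]^2$. It starts at $(0,0)$ and follows the curve $\tan t_2=\kappa\tan t_1$ until $t_1+t_2=\pi/2$. It then follows the line $t_1+t_2=\pi/2$ to $(0,\pi/2)$. Parametrize it smoothly by $s\in[0,\frac12]$, so that it is stationary near its ends and near its corner. With $c_i=\cos t_i$ and $s_i=\sin t_i$, put
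$$
v(s)=c_1\delta_0-s_1\delta_1,\qquad v(s+\tfrac12)=c_2\delta_0+s_2\delta_1 .
$$
The curve $v$ equals $\delta_0$ near $0$ and near $\frac12$, and it equals $\delta_1$ near $1$. It therefore extends smoothly by $v(s+1)=\Ss v(s)$, and $\psi\in C_c^\infty(\R)$.

Up to a shift of the index, every sequence $\{v(s+n/2)\}_n$ consists of the successive shifts of one of these pairs. Let
$$
\gamma=\cos(t_1+t_2),\qquad u=\gamma s_1c_2,\qquad u'=\gamma c_1s_2 .
$$
Along the whole path $u'=\kappa u$, and $u+u'=\frac12\sin2(t_1+t_2)$ ranges over $[0,\frac12]$. Hence
\begin{equation}\label{uu}
0\le u\le\frac{3-A}4,\qquad 0\le u'\le\frac{A-1}4,\qquad \max(u-u')=1-\frac A2 .
\end{equation}
Since $c_1s_1-c_2s_2=u-u'\ge0$, the frame operator on the fiber is $2I-(u-u')(\Ss+\Ss^*)$. So the optimal lower bound is $A$, and the frame is tight for $A=2$.

The two steps of the $j$th pair act on the coordinates $j,j+1$ by the matrix
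$$
\gamma\begin{pmatrix}-s_2\\ c_2\end{pmatrix}\begin{pmatrix}s_1&c_1\end{pmatrix}.
$$
Let $x=(x_k)$ be finitely supported, and start the pass to the left of its support. The $j$th pair leaves $(-s_2\xi_j,\,c_2\xi_j)$ in these two coordinates, where
$$
\xi_j=u\,\xi_{j-1}+\gamma c_1x_{j+1}.
$$
Beyond the support of $x$, the numbers $\xi_j$ decay geometrically. The error therefore converges to the sequence $y_j=-s_2\xi_j$, which satisfies $y_j=uy_{j-1}-u'x_{j+1}$. By (\ref{uu}),
$$
\|y\|\le\frac{u'}{1-u}\|x\|\le\frac{A-1}{A+1}\|x\| .
$$
This is the upper bound for $\beta$. The lower bound is Theorem \ref{main}.
\end{proof}

Above density $2$ we will merge an orthonormal basis with a second tight frame, whose redundancy may be close to $1$. That frame is supplied by the next proposition. Its proof is a smooth, shift covariant version of the eigenstep method of \cite{CFMPS}.

\begin{proposition}\label{eig}
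Let $0<a<1$. There is a smooth curve $w:\R\to\ell^2(\Z)$ of unit vectors such that $w(t+1)=\Ss w(t)$, the function $t\mapsto w(t)_0$ is a Schwartz function, $w(t)_k=0$ for $k\ge t-1$, and
$$
\forall\; t\in\R,\qquad\sum_{j\in\Z}w(t+ja)w(t+ja)^*=a^{-1}I .
$$
\end{proposition}

\begin{proof}
Fix $0<\varepsilon<\min\{a,(1-a)/3\}$. Choose a smooth $\phi\ge0$ that is positive exactly on $(0,1+\varepsilon)$ and satisfies $\sum_k\phi(t+k)=1$. We also require that its integrals over $[0,t]$ and over $[1+\varepsilon-t,1+\varepsilon]$ equal $e^{-1/t}$ for small $t>0$. Put
$$
\ell(t)=\frac1a\int_{-\infty}^t\phi,\qquad Q(t)=\ell(t+a)-\ell(t),\qquad \Delta(t)=\operatorname{diag}\big(\ell(t-k)\big)_{k\in\Z}.
$$
Then $Q$ is positive exactly on $(-a,1+\varepsilon)$, its square root is smooth, and $\sum_kQ(t+k)=1$.

Given $t$, let $k$ be the integer with $y=t-k\in[-a,1-a)$. The matrices $\Delta(t+a)$ and $\Delta(t)$ differ only in the positions $k-1$ and $k$, by $p=Q(y+1)$ and $q=Q(y)$ respectively, and $p+q=1$. Let $\gamma=\ell(y+1)-\ell(y+a)>0$. Define $\theta(y)\in[0,\pi/2)$ and a unit vector $b(t)$ by
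$$
\sin^2\theta(y)=\frac{pq}{(\gamma+p)(\gamma+q)},\qquad
b(t)=\sqrt{\frac{p\gamma}{\gamma+q}}\,\delta_{k-1}+\sqrt{\frac{q(\gamma+1)}{\gamma+q}}\,\delta_k .
$$
Extended by zero, $\theta$ is a smooth function supported in $[-a,\varepsilon]$. The curve $b$ is also smooth: the formula gives $\delta_k$ for $y\ge\varepsilon$, and it gives $\delta_{k-1}$ for $y$ at or slightly below $-a$.

Let $R(t)$ be the rotation by $\theta=\theta(y)$ in the plane of $\delta_{k-1},\delta_k$, with $R(t)\delta_{k-1}=\cos\theta\,\delta_{k-1}+\sin\theta\,\delta_k$. We claim that
\begin{equation}\label{step}
R(t)\Delta(t+a)R(t)^*-\Delta(t)=b(t)b(t)^* .
\end{equation}
Indeed, the two relevant entries of $\Delta(t+a)$ differ by $\gamma+p$. So the left side is a symmetric $2\times2$ matrix with diagonal entries $p-(\gamma+p)\sin^2\theta$ and $q+(\gamma+p)\sin^2\theta$, and with off-diagonal entry $(\gamma+p)\sin\theta\cos\theta$. Substituting the value of $\sin^2\theta$ gives (\ref{step}).

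We now compose these rotations. Since $\phi=1$ on $[\varepsilon,1]$, for $y\in[-a,\varepsilon]$ we have $\gamma\ge(1-a-2\varepsilon)/a>\varepsilon/a$. Also, $q\le\varepsilon/a$ on $[-a,\varepsilon-a]$ and $p\le\varepsilon/a$ on $[0,\varepsilon]$. Thus $\theta<\pi/4$ on both of these intervals. The periodic sum $\sum_j\theta(y+ja)$ has at most two nonzero terms, and if it has two, they come from these intervals. Its maximum $\theta_*$ is therefore less than $\pi/2$. Put $\rho=\sin\theta_*<1$, and consider
$$
U(t)=\lim_{j\to\infty}R(t-ja)\cdots R(t-2a)R(t-a).
$$
Read from right to left, this product rotates the planes of $\delta_{k-1},\delta_k$ in decreasing order of $k$. The total angles are $\theta_k=\sum_{j\ge1}\theta(t-ja-k)\in[0,\theta_*]$. Hence the limit exists strongly, and
$$
U(t)\delta_m=\sin\theta_{m+1}\,\delta_{m+1}+\cos\theta_{m+1}\sum_{i\le m}\cos\theta_i\prod_{l=i+1}^m(-\sin\theta_l)\,\delta_i .
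$$
The adjoints of the partial products are eventually constant on each $\delta_i$, so $U(t)$ is unitary. The derivatives of the $\theta_k$ are bounded uniformly in $k$ and $t$. So for $i\le m$ the $n$th derivative of the entry $U(t)_{im}$ is $O((1+m-i)^n\rho^{m-i})$, uniformly in $t$.

Let $w(t)=U(t)b(t)$. This is a smooth curve of unit vectors with $w(t+1)=\Ss w(t)$ and $w(t)_i=0$ for $i\ge t+2$. All derivatives of $w(t)_0$ decay exponentially as $t\to+\infty$. Put $\Sigma(t)=U(t)\Delta(t)U(t)^*$. Since $U(t+a)=U(t)R(t)$, formula (\ref{step}) gives
$$
\Sigma(t+a)-\Sigma(t)=w(t)w(t)^* .
$$
The diagonal entry $\sum_m\ell(t-m)|U(t)_{im}|^2$ of $\Sigma(t)$ tends to $0$ as $t\to-\infty$ and to $a^{-1}$ as $t\to+\infty$, by unitarity and the decay of the entries. As $0\le\Sigma(t)\le a^{-1}I$, the corresponding strong limits are $0$ and $a^{-1}I$. The required sum now telescopes. Replacing $w(t)$ by $w(t-3)$ gives the stated support.
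\end{proof}

\begin{theorem}\label{above}
Let $\Lambda\subset\R^2$ be a lattice of density $D>2$. There is a Schwartz function $\psi$ of norm one such that $\G(\psi,\Lambda)$ is a tight frame and $\beta(\psi,\Lambda)=0$.
\end{theorem}

\begin{proof}
Since $\alpha<\frac12$, we have $a=\alpha/(1-\alpha)<1$. Take $w$ from Proposition \ref{eig}, and define a piecewise smooth curve by
$$
v_0(s)=\begin{cases}\delta_k,& k\le s<k+\alpha,\\[2pt]
w\Big(k+\dfrac{s-k-\alpha}{1-\alpha}\Big),& k+\alpha\le s<k+1,\end{cases}\qquad k\in\Z .
$$
Each sequence $\{v_0(s+n\alpha)\}_n$ has exactly one term of the first kind for each $k$. The arguments of $w$ in successive terms of the second kind differ by $a$, whether or not a term $\delta_k$ lies between them. Therefore
$$
\sum_nv_0(s+n\alpha)v_0(s+n\alpha)^*=(1+a^{-1})I=DI .
$$
The terms between $\delta_k$ and $\delta_{k+1}$ are supported in the coordinates $i<k$. Suppose that the pass starts sufficiently far to the left of the support of a finitely supported $x$. By induction, the error after the step $\delta_k$ is $\sum_{i>k}x_i\delta_i$, and the next terms of the second kind leave it unchanged. So the error is eventually zero.

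It remains to remove the jumps of $v_0$. Fix $0<\eta<\alpha/2$. For $|h|<\eta$, the pair $\big(v_0(k+h),v_0(k+h+\alpha)\big)$ consists of the orthonormal vectors
$$
w\Big(k+\frac h{1-\alpha}\Big),\qquad\delta_k .
$$
They appear in this order if $h<0$, and in the opposite order if $h\ge0$. Let $Z(h)$ be a smooth path of unitary $2\times2$ matrices, equal to the identity for $h\le-\eta/2$ and to the transposition matrix for $h\ge\eta/2$. Put
$$
\big(v(k+h),\,v(k+h+\alpha)\big)=\Big(w\Big(k+\frac h{1-\alpha}\Big),\,\delta_k\Big)Z(h),\qquad|h|<\eta,
$$
and $v=v_0$ elsewhere. The intervals on which we changed the curve are disjoint. Thus $v$ is a smooth curve of unit vectors with $v(s+1)=\Ss v(s)$.

In each sequence $\{v_0(s+n\alpha)\}_n$ we have only replaced disjoint pairs of consecutive orthonormal vectors by other orthonormal bases of the same planes. This changes neither the sum of the two projections nor the product of their complements. So the frame is still tight, and the chronological pass still has error zero.

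Finally, for large $|s|$ the function $v(s)_0$ is locally of the form $c(s)w(\tau)_0$. Here $\tau$ is an affine function of $s$ with slope $1/(1-\alpha)$ and $|\tau-s|\le2$, and $c$ is constant or a translate of an entry of $Z$. Hence $\psi(t)=v(-t)_0$ is a Schwartz function.
\end{proof}

Theorems \ref{main}, \ref{sharp}, and \ref{above} combine to give the following answer to our question for tight frames.

\begin{corollary}\label{tight}
Let $\Lambda\subset\R^2$ be a lattice of density $D>1$. Let $\beta_*$ be the infimum of $\beta(\psi,\Lambda)$ over all well localized unit norm windows that generate tight frames. Then
$$
\beta_*\ge\Big(\frac{D-1}{D+1}\Big)^2\ \text{ if }D<2,\qquad
\beta_*=\frac19\ \text{ if }D=2,\qquad
\beta_*=0\ \text{ if }D>2 .
$$
For $D\ge2$ the infimum is attained by a Schwartz window.
\end{corollary}

The chronological pass is not an enumeration. Our last result concerns enumerations, and thus almost effectiveness exactly as defined in \cite{CT}. For $D>2$ it shows that the density threshold in Theorem \ref{main} cannot be raised. For $1<D\le2$ it shows that the hypothesis $A>1$ is essential.

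\begin{theorem}\label{enum}
Let $\Lambda\subset\R^2$ be a lattice of density $D>1$, and let $k=\lceil D\rceil-1$. There is a Schwartz function $\psi$ of norm one such that $\G(\psi,\Lambda)$ is a frame with lower bound $k$ and, for every $0<B<1$, some enumeration of it is almost effective with bound $B$.
\end{theorem}

\begin{proof}
We have $\frac12\le k\alpha<1$. Fix $0<\eta<(1-k\alpha)/2$. Choose a smooth $\psi$ that is supported in $[-\eta,1+\eta]$, equals $1$ on $[\eta,1-\eta]$, and satisfies $\sum_j|\psi(t+j)|^2=1$. Put
$$
I_n=n\alpha+[\eta,1-\eta],\qquad J_n=n\alpha+[-\eta,1+\eta].
$$
The description of $P_n$ on the fibers shows that $L^2(I_n)\subset\operatorname{ran}P_n\subset L^2(J_n)$. The intervals $I_n$ cover every point at least $k$ times, and the $J_n$ have bounded overlap. So we have a frame with lower bound $k$.

Call a column $n$ {\it even} if $n\in2k\Z$ and {\it odd} if $n\in k+2k\Z$. Give the even, odd, and remaining columns the classes $0$, $1$, and $2$. For distinct even $n,n'$, the set $I_n\cap J_{n'}$ is null, because $2k\alpha\ge1$. For odd $n$, we have $J_n\subset I_{n-k}\cup I_n\cup I_{n+k}$.

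List the columns by increasing value of $|n|+3D\cdot\operatorname{class}(n)$, breaking ties arbitrarily. If $J_n$ meets $J_{n'}$ and the classes differ, then the column of lower class comes first. Apply the operators $I-P_n$ in this order. We claim that once an even or odd column $n$ has been used, the error vanishes on $I_n$ from then on.

We check this by induction. An even column erases the error on its own interval $I_n$. It does not touch the intervals $I_{n'}$ of the other even columns, or those of the odd columns already used. When an odd column is reached, the error vanishes on $J_n\setminus I_n$, so this column erases the error on $I_n$ and changes nothing else. When one of the remaining columns is reached, the error vanishes on all of $J_n$, since the intervals $I_{n'}$ with $n'\in k\Z$ cover $\R$. This proves the claim, and it follows that the error tends weakly to zero.

Let $N$ be the strictly lower block triangular part of $G$ for this list of columns. The numbers $|\langle\psi,\pi(\lambda)\psi\rangle|$ are summable over $\Lambda$, so $N$ is bounded by Schur's test. Since the columns are orthonormal, $I+N+N^*=G$. Hence $I+N$ is invertible and $\|(I+N)^{-1}\|\le2$. As in Section \ref{s2}, the coefficients of the procedure are $(I+N)^{-1}Lx$. So the error converges in norm to $x-L^*(I+N)^{-1}Lx$, and we conclude that
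$$
L^*(I+N)^{-1}L=I .
$$

Let $\iota(n)\in\mathbb N_0$ be the position of the column $n$ in our list. For $R\in\mathbb N$, enumerate the points $(n\alpha,m)$ by increasing value of $|m|+(R+1)\iota(n)$. Let $N'$ be the strictly lower triangular part of $G$ for this enumeration. Two points in different columns with $|m-m'|\le R$ appear in the order of their columns. Therefore
$$
\|N-N'\|\le\sum_{n\in\Z}\ \sum_{|m|>R}|\langle\psi,\pi(n\alpha,m)\psi\rangle| .
$$
The error along the enumeration converges to $x-L^*(I+N')^{-1}Lx$. Its norm is at most $4\|L\|^2\|N-N'\|\,\|x\|$, and the factor in front of $\|x\|$ tends to zero as $R\to\infty$.
\end{proof}

\begin{remark}
The lower bounds above hold for all enumerations, but Theorems \ref{sharp} and \ref{above} use the chronological pass. We have not shown that the values $1/9$ and $0$ of Corollary \ref{tight} can be approached by tight frames along single enumerations. We also make no claim about the exact value of $\beta_*$ for $1<D<2$, or about sharpness for $d>1$.
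\end{remark}

\end{document}
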